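# Horizon-free orthogonal meta-learner for treatment effect estimation over time

Claude

*Autonomous unpublished manuscript*

## Abstract

The share of patients who follow a given sequence of $T$ treatments is typically exponentially small in $T$, and the variance of existing orthogonal meta-learners is correspondingly large. We show that the horizon can be removed from the leading error term. We assume a Markov patient state, overlap of the current state with constant $C$, and a function class of covering number $N$ that contains the response functions of all treatment regimes. Our *weight-transfer* (WT) learner estimates a mean potential outcome with root mean squared error at most $(1+2\kappa)\sqrt{C/(4n)}+\tilde O(T^3C^2\log N/(\kappa^2n))$, for any $\kappa\in(0,1]$. The term $\sqrt{C/(4n)}$ is minimax optimal, including its constant. For heterogeneous effects, the leading term is the minimax rate of a single treatment decision. The learner needs no propensity model, no density-ratio model and no Bellman completeness. In sequentially randomized trials, we further show that a model for the treatment effects alone gives polynomial dependence on $T$, and that some dependence on $T$ is then unavoidable.

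## 1 Introduction

Choosing between two treatment plans for a patient requires conditional average potential outcomes (CAPOs) and their difference, the conditional average treatment effect (CATE). Orthogonal meta-learners estimate these by correcting a fitted response function with weighted residuals (Frauen et al., 2025). The final residual is available only from patients who followed the whole plan, and for long plans there are almost none.

Hess et al. (2026) address this with an overlap-weighted orthogonal (WO) learner, which concentrates on initial histories where adherence is likely. They prove a uniform variance bound for a single step. Over many steps, however, adherence can be unlikely for *every* initial history. If treatments are fair coin flips, the overlap weights are constant. The score of the WO risk at the truth is then the doubly robust (DR) residual, whose variance is at least $2^T$ times the outcome noise variance.

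In this work, we let patients who adhere *now* take over the weight of patients who deviate now, whatever either did before. The resulting **WT**-learner has three properties.

1. **Bounded weights.** All weights lie in $[0,(1+\kappa)C]$ at every horizon.
2. **Orthogonality.** Any black-box estimate of the response functions can serve as a pilot, and its error enters the bias quadratically.
3. **A horizon-free leading term.** In the minimax sense, $n$ observational trajectories are asymptotically worth $n/C$ fully adherent patients. This holds even if no patient in the data adheres throughout.

We make three **contributions**. **(1)** We construct the weights and prove orthogonality for arbitrary function classes (Theorem 4.3). **(2)** We derive horizon-free leading terms for mean outcomes and CATEs, with matching lower bounds (Theorems 4.5 and 4.6). **(3)** We show that modeling only the effects suffices for polynomial sample complexity in trials, but not for a horizon-free rate (Theorem 5.1).

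## 2 Related work

① **Meta-learners over time:** The DR- and WO-learners need no Markov assumption, but they rely on products of propensity scores. Without further structure, such products appear in the efficiency bound itself (Kallus and Uehara, 2020). Structural nested models (Robins, 1994) and the dynamic R-learner (Lewis and Syrgkanis, 2021) model the effects directly and estimate them backward in time, so that errors can compound from step to step.

② **Markov models with additional assumptions:** In reinforcement learning, our task is called off-policy evaluation. Ratios of state densities can replace products of propensities (Liu et al., 2018). They yield efficient estimators if the ratios can be estimated (Kallus and Uehara, 2020; see also van der Laan and Kallus, 2026). Backward regression is stable under *Bellman completeness*, which requires the function class to be closed under one-step conditional expectations (Duan et al., 2020). Sequential balancing (Viviano and Bradic, 2021; Li and Jiang, 2026) is closest to our algorithm. The general bound of Li and Jiang involves the second moment of the learned weights, which overlap alone does not control.

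③ **Correct specification alone:** Suppose only the target regime is correctly specified, with overlap from the first step. Then no sample bound polynomial in $T$ exists (Jia et al., 2024). Correct specification for all regimes is also insufficient if the data are isolated transitions (Foster et al., 2022). With whole trajectories and a *linear* class, it suffices for policy learning (Tkachuk et al., 2024; Zheng, 2026) and for evaluation (Tkachuk et al., 2025). The last paper is the closest to ours. It allows stochastic targets and intermediate rewards, which we do not. It requires known Markov propensities and overlap for all regimes.

| Method | Response model | Also needs | Leading sample size |
|---|---|---|---|
| DR, WO (no Markov assumption) | target regime | propensity model | exponential in $T$ |
| Kallus and Uehara (2020) | target regime | density-ratio model | at most $C/(4\varepsilon^2)$ |
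| Tkachuk et al. (2025) | all regimes, linear in $d$ features | known propensities | $\tilde O(C^5T^5d^3/\varepsilon^2)$ |
| **WT** (ours) | all regimes, any class | the bound $C$ | $C/(4\varepsilon^2)$ |

*Table 1: Sample size for error $\varepsilon$, with outcomes scaled to $[0,1]$.*

**Ideas we build on:** Weisz et al. (2023) observed that states where the action does not matter can be skipped, and Tkachuk et al. (2024) skip them by following the recorded trajectory. Balancing the error of a pilot is due to Hirshberg and Wager (2021). We learn weights by approachability (Blackwell, 1956), with pointwise responses as in Haghtalab et al. (2023) and the update of Cesa-Bianchi et al. (2007). The alternative between bounded weights and a certificate resembles the dense model theorem (Reingold et al., 2008). We also use the performance difference identity (Kakade and Langford, 2002) and minimum-distance selection (Yatracos, 1985).

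**Research gap:** We know of no earlier horizon-free guarantee from correct specification and overlap alone, even for linear classes.

## 3 Problem formulation

**Setup:** We observe $n\ge3$ independent copies of $Z=(X_1,A_1,\dots,X_T,A_T,Y)$. Step 1 is the prediction time. The state $X_j$ is a summary of the history with values in a standard Borel space. The treatment $A_j$ takes finitely many values, and $Y\in[0,1]$. Treatments may depend on the entire past in an unknown way.

**Assumption 1 (Markov state).** Given the past up to and including $A_j$, the state $X_{j+1}$ has law $P_j(\cdot\mid X_j,A_j)$. Given the past up to and including $A_T$, the mean of $Y$ is $y(X_T,A_T)$ for a $[0,1]$-valued function $y$.

**Definition 3.1 (Response functions).** A *regime* $\sigma=(\sigma_1,\dots,\sigma_T)$ is a sequence of measurable maps from states to treatments. Its response functions are $\mu_T^\sigma=y$ and
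$$\mu_j^\sigma(x,a)=\int\mu_{j+1}^\sigma\big(x',\sigma_{j+1}(x')\big)\,P_j(dx'\mid x,a).$$
Thus $\mu_j^\sigma$ depends only on $\sigma_{j+1},\dots,\sigma_T$.

**Estimation task:** Fix a target regime $\bar a$, for example a treatment sequence. Relabel the treatments so that it always prescribes $1$. Write
$$I_j=\mathbf 1\{A_j=1\},\qquad q_j=\mu_j^{\bar a},\qquad \mu_j=q_j(\cdot,1).$$
For a set $E$ of initial states, let $\theta(E)=\mathbb E[\mathbf 1_E(X_1)\mu_1(X_1)]$. We estimate $\theta(E)$. We also estimate $\mu^{\bar a,\bar b}$, the difference between the functions $\mu_1$ of two target regimes.

**Identifiability:** Under consistency, sequential ignorability and positivity, $\mu_1$ is the CAPO and $\mu^{\bar a,\bar b}$ is the CATE (Robins, 1986). If $E$ is the whole state space, $\theta(E)$ is the mean potential outcome.

**Assumption 2 (State overlap).** For $i\le j$, let $d_{i,j}$ be the law of $X_j$ when $X_i$ has its observational law and treatment $1$ is enforced from step $i$ on. For a known $C\ge1$ and all $i\le j$,
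$$d_{i,j}(\cdot)\le C\,\mathbb P(X_j\in\cdot\,,\,A_j=1).$$

This condition concerns one step at a time and requires no mixing. For example, it holds on a finite state space if $\mathbb P(X_j=x,A_j=1)\ge1/C$ for all $j$ and $x$.

**Assumption 3 (Response model).** We know classes $\mathcal F_j$ of at most $N$ functions with values in $[0,1]$. For every $j$ and every regime $\sigma$, some $f\in\mathcal F_j$ satisfies $\|f-\mu_j^\sigma\|_\infty\le\zeta$, where $\zeta\in[0,1]$.

The tolerance $\zeta$ accounts for both discretization and misspecification. For a model that is Lipschitz in $d$ bounded parameters, such as a linear model or a neural network, one can take $\zeta=1/n$ and $\log N=O(d\log n)$. Assumption 3 does not imply Bellman completeness (see Tkachuk et al., 2025).

**Notation:** The letter $c$ and the sign $\lesssim$ stand for absolute constants, and $\delta\in(0,1/2]$. The symbols $\mathbb E$ and $\operatorname{sd}$ refer to a new trajectory, with all fitted functions held fixed. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under the observational law. Second-order terms are expressed through
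$$\Lambda(m,\delta)=T^3C^2\Big(\frac{\log(mN/\delta)}m+\zeta\Big).$$

## 4 Weight-transfer meta-learner

At each step, we move weight from deviating patients to adherent patients, up to a cap. Where the adherent patients have no room left, the deviating patients keep their weight.

This seems to introduce bias. By Assumption 2, however, room runs out only where the weighted population has more mass than the target population. If treatment matters there, the surplus is visible one step earlier, in the response function of a regime that switches treatment on that region. By Assumption 3, this function was among those balanced at the earlier step. Errors are therefore passed backward without being amplified.

### 4.1 Weights and pseudo-outcomes

Fix $\kappa\in(0,1]$, the cap $K=(1+\kappa)C$, a set $E$, and pilot estimates $\hat\mu_j$ of $\mu_j$ with values in $[0,1]$.

**Definition 4.1 (Transfer weights).** A *decision* is a triple $(u,\lambda,\phi)$ of $[0,1]$-valued functions of the state with $\lambda\le\phi$. Let $\omega_0=\mathbf 1_E(X_1)$. Given a decision at step $j$, evaluated at $X_j$, set
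$$\begin{aligned}
\Delta_j&=I_j(K-\omega_{j-1})\,u-(1-I_j)\,\omega_{j-1}(1-\lambda),\qquad \omega_j=\omega_{j-1}+\Delta_j,\\
R_j&=I_j(K-\omega_{j-1})\,\phi-(1-I_j)\,\omega_{j-1}(\phi-\lambda).
\end{aligned}$$

An adherent patient fills a fraction $u$ of the remaining room. A deviating patient keeps a fraction $\lambda$ of the current weight. Hence $0\le\omega_j\le K$. The function $\phi$ records where room is short. It is used in training, through $R_j$, and in the proofs.

**Definition 4.2 (WT pseudo-outcome).**
$$\xi_E=\omega_TY-\sum_{j=1}^T\Delta_j\,\hat\mu_j(X_j).$$

**Algorithm 1 (Learning the weights).** Given $m\ge T$ trajectories, form $T$ disjoint folds of size $m_0=\lfloor m/T\rfloor$. Put $\eta=\kappa/(16TK^2)$ and $\psi(z)=z(1-z)$. For $j=1,\dots,T$:

1. List the following *tests* $(h,r)$, for $f\in\mathcal F_j$ and $s=\pm1$, and give each mass one:
$$\Big(s\big(f(\cdot,1)-\hat\mu_j\big),\ \max_a s\big(f(\cdot,a)-f(\cdot,1)\big)\Big),\qquad\big(\psi(f(\cdot,1)),0\big),\qquad(1,0).$$
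2. Go through fold $j$. Before each trajectory, let $(\bar h,\bar r)$ be the mass-weighted average of the tests, and choose pointwise
$$(u,\lambda,\phi)=\begin{cases}(0,0,0)&\text{if }\bar h\ge0,\\(1,0,|\bar h|/\bar r)&\text{if }-\bar r<\bar h<0,\\(1,1,1)&\text{otherwise.}\end{cases}\tag{1}$$
Multiply the mass of each test by $1+\eta L$, where $L=\Delta_jh(X_j)+R_jr(X_j)$ is computed from this decision and this trajectory.
3. Let $(u_j,\lambda_j,\phi_j)$ be the average of the $m_0$ decisions, and use it to define $\omega_j$.

### 4.2 Orthogonality

Assumptions 1–3 are in force for the rest of this section.

**Theorem 4.3 (Orthogonality and bounded variance).** Let $e^2=T^{-1}\sum_j\|\hat\mu_j-\mu_j\|_2^2$ and $\Lambda=\Lambda(m,\delta)$. With probability at least $1-\delta$,
$$|\mathbb E\xi_E-\theta(E)|\le\frac{\kappa e^2}2+\frac{c\Lambda}\kappa,\qquad\operatorname{sd}(\xi_E)\le\frac{(1+\kappa)\sqrt C}2+cTC\Big(e+\frac{\sqrt\Lambda}\kappa\Big).$$

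*Proof.* See Supplement A.2. We bound the bias from both sides using two auxiliary regimes built from the $\phi_j$. For the variance, we show that the law of total variance holds approximately under the learned weights. ∎

The pilots may come from any backbone. Accurate pilots also exist under our assumptions alone.

**Theorem 4.4 (Pilots).** From $m\ge2T$ trajectories, one can compute pilots such that, with probability at least $1-\delta$,
$$\max_j\|\hat\mu_j-\mu_j\|_2^2\lesssim\Lambda(m,\delta)\log m.$$

*Proof.* See Supplement A.2. We run Algorithm 1 with zero pilots on level sets of differences of candidate functions. ∎

### 4.3 Horizon-free rates

**WT learning:** Use $m=\lfloor\kappa n/4\rfloor$ trajectories for the pilots of Theorem 4.4 and another $m$ for Algorithm 1. Let $\hat{\mathbb E}$ be the average over the remaining trajectories. The estimate $\hat\theta(E)$ is $\hat{\mathbb E}\xi_E$, clipped to $[0,1]$.

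For the CATE, take $\kappa=1$ and any finite second-stage class $\mathcal G$ of $[-1,1]$-valued functions. Build pseudo-outcomes $\xi_E^{\bar a}$ and $\xi_E^{\bar b}$ for both regimes and all sets $E=\{g>g'\}$ with $g,g'\in\mathcal G$. Put
$$\xi_{g,g'}=\big(\xi^{\bar a}_{\{g>g'\}}-\xi^{\bar b}_{\{g>g'\}}\big)-\big(\xi^{\bar a}_{\{g'>g\}}-\xi^{\bar b}_{\{g'>g\}}\big).$$
Let $\hat g$ minimize, over $g_0\in\mathcal G$,
$$\hat{\mathcal L}(g_0)=\max_{g,g'\in\mathcal G}\big|\hat{\mathbb E}\big[\xi_{g,g'}-\operatorname{sign}(g-g')(X_1)\,g_0(X_1)\big]\big|.$$
If $m<2T$, return $\hat\theta(E)=0$ and any $\hat g\in\mathcal G$.

**Theorem 4.5 (Horizon-free leading terms).**

(a) For every $E$ and $\kappa\in(0,1]$, the root mean squared error of $\hat\theta(E)$ is at most
$$(1+2\kappa)\sqrt{\frac C{4n}}+\frac{c\,\Lambda(n,1/n)\log n}{\kappa^2}.$$

(b) If Assumption 2 holds for both regimes, then with probability at least $1-\delta$,
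$$\|\hat g-\mu^{\bar a,\bar b}\|_1\le3\min_{g\in\mathcal G}\|g-\mu^{\bar a,\bar b}\|_1+c\sqrt{\frac{C\log(|\mathcal G|/\delta)}n}+c\,\Lambda(n,\delta/|\mathcal G|)\log n.$$

*Proof.* See Supplements A.2 and A.3. ∎

**Theorem 4.6 (Optimality).** Let $C\ge2$ and $T\ge1$.

(a) There are classes $\mathcal F_j$ with $N=n$ and $\zeta=1/n$ for which every estimator of the mean potential outcome has worst-case root mean squared error at least $1/(2+2\sqrt{n/C})$.

(b) For every $d\ge1$, there are classes with $N=3^d$, $\zeta=0$ and $|\mathcal G|=2^d$ for which every estimator has worst-case expected $L_1$ error at least $\frac1{16}\min\{1,\sqrt{Cd/n}\}$, even if the CATE lies in $\mathcal G$.

*Proof.* See Supplement A.4. ∎

• **Remark 1:** If $\Lambda(n,1/n)\log n=o(\sqrt{C/n})$, we may let $\kappa\to0$ slowly. The upper and lower bounds in the two parts (a) then both equal $(1+o(1))\sqrt{C/(4n)}$. For fixed $C$ and a fixed parametric model, this covers horizons up to $T=n^{1/6}/\log n$. Under fair coin flips, the sample then contains no fully adherent patient with probability tending to one.

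• **Remark 2:** In Theorem 4.5(b), the leading term depends only on the complexity of the CATE model. The horizon and the response model enter at order $1/n$, apart from $\zeta$ and logarithms.

## 5 Modeling only the effects

The R-learner (Nie and Wager, 2021) needs no correct model for a patient's prognosis when treatment is randomized. We now establish a counterpart over time. Treatments are binary in this section.

**Assumption 3′ (Effect model).** We know classes $\Gamma_j$ of at most $N$ functions with values in $[-1,1]$. For every $j$ and $\sigma$, the effect $\mu_j^\sigma(\cdot,1)-\mu_j^\sigma(\cdot,0)$ is uniformly within $\zeta$ of an element of $\Gamma_j$.

**Theorem 5.1 (Trials).** Suppose that, given the past, $A_j=1$ with known probability $\pi_j(X_j)$. Let Assumptions 1 and 3′ hold, and let Assumption 2 hold for $i=1$.

(a) From half of the sample, one can learn functions $u_j$ with values in $[0,C]$ with the following property. The average of
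$$\Big(\mathbf 1_E(X_1)+\sum_{j=1}^Tu_j(X_j)\big(A_j-\pi_j(X_j)\big)\Big)Y$$
over the other half, clipped to $[0,1]$, is within $cT^2C\big(\sqrt{\log(TN/\delta)/n}+\zeta\big)$ of $\theta(E)$ with probability at least $1-\delta$.

(b) Let $\pi_j=1/2$ and $C=4$, and suppose that all effects are constant in the state. Every estimator of the mean potential outcome has worst-case mean absolute error at least $\frac1{16}\min\{1,\sqrt{T/n}\}$.

*Proof.* See Supplement A.5. ∎

Thus a *sum* of treatment residuals can replace the product of inverse propensities. By part (b), a model for the effects alone cannot give the horizon-free rate of Theorem 4.5.

**Limitations:** Assumptions 3 and 3′ concern all regimes. They generally fail for small classes if the state carries a continuous covariate unchanged through time and later treatments interact with earlier ones. Algorithm 1 enumerates $\mathcal F_j$, so its running time is polynomial in $N$, not in $\log N$. We do not claim that the factor $T^3C^2$ in the remainder is optimal. Theorem 5.1 leaves the exponent of $T$ in the sample size between one and four. We report no experiments.

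**Conclusion:** With a Markov state, state overlap and a response model for all regimes, a long treatment plan can be evaluated to first order as accurately as a single decision. The rarity of complete adherence does not enter the error bound.

## A Proofs

Inside expectations and sums over a trajectory, a function with index $j$ is evaluated at $X_j$, or at $(X_j,A_j)$ if it has two arguments. We abbreviate $\theta=\theta(E)$ and $\xi=\xi_E$.

### A.1 Lemmas

**Lemma A.1 (Multiplicative updates).** Let $Z_1,\dots,Z_{m_0}$ be independent trajectories. For $i\le m_0$ and $k\le J$, let $L_{ik}$ be a function of a trajectory that is determined by $Z_1,\dots,Z_{i-1}$ and satisfies $\eta|L_{ik}|\le1/2$. Put $p_{ik}=\prod_{l<i}(1+\eta L_{lk}(Z_l))$, and suppose that $\sum_kp_{ik}L_{ik}\le0$ everywhere. Then, with probability at least $1-\delta$, for all $k$,
$$\frac1{m_0}\sum_i\mathbb E[L_{ik}-2\eta L_{ik}^2]\le\frac{\log(J^2/\delta)}{\eta m_0}.$$

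*Proof.* The total mass $\sum_kp_{ik}$ does not increase, so $p_{m_0+1,k}\le J$. For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Hence
$$p_{i+1,k}^{-1}\exp\Big(\eta\sum_{l\le i}\mathbb E[L_{lk}-2\eta L_{lk}^2]\Big)$$
is a nonnegative supermartingale that starts at one. By Markov's inequality and a union bound, with probability at least $1-\delta$ its final value is at most $J/\delta$ for all $k$. Take logarithms. ∎

**Lemma A.2 (Balance).** Let $\beta=\log(16N^2T/\delta)/(\eta m_0)+6K\zeta$, so that $T\beta\lesssim\Lambda(m,\delta)/\kappa$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$\mathbb E[\Delta_jh+R_jr]\le4\eta K\,\mathbb E[|\Delta_j|h^2]+4\eta K^2\,\mathbb E[\phi_jr]+\beta.\tag{2}$$
This holds for all $j$ and all pairs $(h,r)$ with values in $[-1,1]\times[0,1]$ whose components are uniformly within $2\zeta$ of a test at step $j$.

*Proof.* Condition on the earlier folds, which fixes the function $\omega=\omega_{j-1}$. In the three cases of (1), $\Delta_j\bar h+R_j\bar r$ equals
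$$-(1-I_j)\omega\bar h,\qquad0,\qquad I_j(K-\omega)(\bar h+\bar r),$$
respectively. Each is nonpositive.

Every decision has $|\Delta_j|\le K$ and $|R_j|\le K\phi$. Hence $|L|\le2K$, and
$$L^2\le2K|\Delta_j|h^2+2K^2\phi r.\tag{3}$$
Since $\eta\le1/(16K)$, Lemma A.1 applies, with $J\le4N$ and failure probability $\delta/T$.

Moving both components of a test by $2\zeta$ changes $L$ by at most $4K\zeta$. It changes $2\eta L^2$ by at most $32\eta K^2\zeta\le2K\zeta$. So the conclusion of Lemma A.1 holds for all nearby pairs, with right-hand side $\beta$.

Now insert (3). The quantities $\Delta_j$, $|\Delta_j|$, $R_j$ and $\phi$ are affine in the decision. Their averages over the fold are therefore their values at the averaged decision, which gives (2). ∎

The next lemma is the central step.

**Lemma A.3 (Comparison with switching regimes).** Put
$$B=\frac\kappa{2TK}\sum_j\mathbb E\big[|\Delta_j|(\hat\mu_j-\mu_j)^2\big]+T\beta,\qquad W=\sum_j\omega_j\,|q_j(X_j,A_j)-\mu_j(X_j)|.$$
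On the event of Lemma A.2, we have $|\mathbb E\xi-\theta|\le B$ and $\mathbb EW\le4KTB/\kappa$.

*Proof.* **Step 1: the regimes.** Fix $s\in\{-1,1\}$, and let $U_1,\dots,U_T$ be independent and uniform on $(0,1)$. For each value of $U$, define a regime $\sigma$ backward in time. If $U_j<\phi_j(x)$, let $\sigma_j(x)$ be the first maximizer of $a\mapsto s\mu_j^\sigma(x,a)$. Otherwise, let $\sigma_j(x)=1$. Put
$$v_j=s\mu_j^\sigma(\cdot,1),\qquad r_j=\max_as\mu_j^\sigma(\cdot,a)-v_j,\qquad G_j=v_j-s\mu_j.$$
These functions depend only on $U_{j+1},\dots,U_T$, and
$$s\mu_j^\sigma(x,\sigma_j(x))=v_j(x)+\mathbf 1\{U_j<\phi_j(x)\}\,r_j(x).\tag{4}$$
Since $r_j\ge0$, backward induction gives $s\mu_j^\sigma\ge sq_j$. In particular, $0\le G_j\le1$.

Let a tilde denote the average over $U$. By (4), for $j<T$,
$$s\tilde\mu_j^\sigma(x,a)=\int(\tilde v_{j+1}+\phi_{j+1}\tilde r_{j+1})\,dP_j(\cdot\mid x,a).\tag{5}$$
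Let $D_j=\tilde G_j+\phi_j\tilde r_j$ and $S_s=\sum_k\mathbb E[I_k\phi_k\tilde r_k]$. We have $\tilde G_T=0$, and (5) gives $\tilde G_j(x)=\int D_{j+1}\,dP_j(\cdot\mid x,1)$. Unrolling this recursion and using Assumption 2,
$$\mathbb ED_j=\sum_{k\ge j}\int\phi_k\tilde r_k\,\mathrm d d_{j,k}\le CS_s.\tag{6}$$

**Step 2: telescoping.** Let $M_j=\mathbb E[\omega_j\,s\tilde\mu_j^\sigma(X_j,A_j)]$ for $j\ge1$, and let $M_0=\mathbb E[\omega_0(\tilde v_1+\phi_1\tilde r_1)]$. Then
$$M_T=s\,\mathbb E[\omega_TY],\qquad M_0=s\theta+\mathbb E[\omega_0D_1]\le s\theta+CS_s.$$
By Assumption 1, (5) and the definition of $r_j$,
$$M_{j-1}=\mathbb E[\omega_{j-1}(\tilde v_j+\phi_j\tilde r_j)],\qquad M_j\le\mathbb E[\omega_j(\tilde v_j+(1-I_j)\tilde r_j)].$$
Definition 4.1 gives $(1-I_j)\omega_j-\omega_{j-1}\phi_j=R_j-KI_j\phi_j$. Summing the differences $M_j-M_{j-1}$ therefore yields
$$s(\mathbb E\xi-\theta)\le-\kappa CS_s+\sum_j\mathbb E\big[\Delta_j(\tilde v_j-s\hat\mu_j)+R_j\tilde r_j\big].\tag{7}$$

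**Step 3: absorbing the sampling error.** By Assumption 3, for every $U$ the pair $(v_j-s\hat\mu_j,r_j)$ is within $2\zeta$ of a test. Inequality (2) holds for all such pairs at once, so it does not matter that $\sigma$ depends on the data. Moreover,
$$(v_j-s\hat\mu_j)^2\le2G_j+2(\hat\mu_j-\mu_j)^2.$$
Apply (2) and average over $U$. The $j$th summand in (7) is then at most
$$8\eta K\,\mathbb E\big[|\Delta_j|(\hat\mu_j-\mu_j)^2\big]+8\eta K^2\,\mathbb ED_j+\beta.$$
With (6) and $8\eta K^2T=\kappa/2$, we obtain
$$s(\mathbb E\xi-\theta)+\tfrac12\kappa CS_s\le B.$$
This proves the first claim. Adding the inequalities for the two signs gives $C(S_1+S_{-1})\le4B/\kappa$.

**Step 4: the retained weight.** The $j$th summand of $W$ vanishes if $I_j=1$. If $I_j=0$, then $\omega_j=\lambda_j\omega_{j-1}\le K\phi_j$. Since $sq_j\le s\mu_j^\sigma$, we also have $s(q_j(\cdot,a)-\mu_j)\le\tilde G_j+\tilde r_j$ for every $a$. So the summand is at most $K$ times the sum of the two functions $D_j$ for $s=\pm1$. By (6),
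$$\mathbb EW\le KTC(S_1+S_{-1})\le4KTB/\kappa.\qquad∎$$

### A.2 Theorems (potential outcomes)

**Proof of Theorem 4.3.** Work on the event of Lemma A.2. Since $|\Delta_j|\le K$, we have $B\le\kappa e^2/2+c\Lambda/\kappa$. This gives the bias bound.

For the variance, write $\mu_{T+1}=Y$. For any function $F$, summation by parts gives
$$\omega_0F(\mu_1)+\sum_j\omega_j\big(F(\mu_{j+1})-F(\mu_j)\big)=\omega_TF(Y)-\sum_j\Delta_jF(\mu_j).\tag{8}$$
Let $\xi^\circ=\omega_0\mu_1+\sum_j\omega_j(\mu_{j+1}-q_j)$. By (8) with $F(z)=z$,
$$|\xi-\xi^\circ|\le W+K\sum_j|\hat\mu_j-\mu_j|.$$
Since $W\le KT$, Lemma A.3 yields
$$\|\xi-\xi^\circ\|_2\le2KT\sqrt{B/\kappa}+KTe.\tag{9}$$

By Assumption 1, the terms $\omega_j(\mu_{j+1}-q_j)$ are martingale differences. As $\omega_j^2\le K\omega_j$ and $K\ge1$,
$$\frac{\operatorname{Var}\xi^\circ}K\le\operatorname{Var}(\omega_0\mu_1)+\sum_j\mathbb E[\omega_j(\mu_{j+1}-q_j)^2].$$
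The first term equals $\psi(\theta)-\mathbb E[\omega_0\psi(\mu_1)]$. The $j$th summand equals $\mathbb E[\omega_j(\psi(q_j)-\psi(\mu_{j+1}))]$.

The function $\psi$ is 1-Lipschitz on $[0,1]$, so replacing every $\psi(q_j)$ by $\psi(\mu_j)$ costs at most $\mathbb EW$ in total. Now use (8) with $F=\psi$, together with $0\le\psi\le1/4$:
$$\frac{\operatorname{Var}\xi^\circ}K\le\frac14+\sum_j\mathbb E[\Delta_j\psi(\mu_j)]+\mathbb EW.$$
By (2) for the pair $(\psi(\mu_j),0)$, the sum is at most $\kappa/64+T\beta$. Hence
$$\operatorname{Var}\xi^\circ\le(1+\kappa)^2C/4+5K^2TB/\kappa.$$
Combine this with (9) and $\sqrt{B/\kappa}\lesssim e+\sqrt\Lambda/\kappa$. ∎

**Proof of Theorem 4.4.** Fix a step $i$. Assumptions 1–3 also hold for the trajectory that starts at step $i$. Let $\mathcal M=\{f(\cdot,1):f\in\mathcal F_i\}$, and let $f^*\in\mathcal M$ be within $\zeta$ of $\mu_i$.

*Construction.* Consider all pairs $(E,t)$ with $t\in\{2^{-1},\dots,2^{-\lceil\log_2m\rceil}\}$ and $E=\{f-f'>t\}$, where $f,f'\in\mathcal M$. For each pair, run Algorithm 1 from step $i$ on the first half of the data, with zero pilots and $\kappa=t/24$. Call the result $\xi_{E,t}$. In this proof, $\hat{\mathbb E}$ averages over the second half. Put $p=\mathbb P(X_i\in E)$ and $\hat p=\hat{\mathbb E}\mathbf 1_E(X_i)$. Let $\hat\mu_i$ minimize, over $f\in\mathcal M$,
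$$Q(f)=\max_{(E,t)}\ t\Big(\big|\hat{\mathbb E}[\xi_{E,t}-(\mathbf 1_Ef)(X_i)]\big|-\frac{t\hat p}4\Big).$$

Write $\Lambda=\Lambda(m,\delta)$. There are at most $TN^2\lceil\log_2m\rceil$ runs in total. A union bound over them changes $\Lambda$ only by a constant factor.

*The criterion is small at $f^*$.* Fix a run. In this paragraph, $T$ denotes its number of steps, so $T\beta\lesssim\Lambda/t$. Let $\Omega$ be the largest mean of its weights, including the initial one. By (2) for the test $(1,0)$, we have $\mathbb E\Delta_j\le8\eta K\Omega+\beta$. Since $8\eta KT\le1/2$, it follows that $\Omega\le2p+2T\beta$. Consequently,
$$B\le\kappa\Omega+T\beta\le2\kappa p+c\Lambda/t.$$

The variable $V=\xi_{E,t}-(\mathbf 1_Ef^*)(X_i)$ satisfies
$$|V|\le K,\qquad\mathbb EV^2\le K(\Omega+p),\qquad|\mathbb EV|\le B+\zeta.$$
Bernstein's inequality and the AM–GM inequality give
$$|\hat{\mathbb E}V-\mathbb EV|\le\kappa p+c\Lambda/t,\qquad p\le2\hat p+c\Lambda.$$
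So $|\hat{\mathbb E}V|\le t\hat p/4+c\Lambda/t$ for every run. Thus $Q(\hat\mu_i)\le Q(f^*)\lesssim\Lambda$.

*A small criterion implies a small error.* Let $E$ be $\{\hat\mu_i-f^*>t\}$ or $\{f^*-\hat\mu_i>t\}$. The triangle inequality gives
$$t\hat p\le\big|\hat{\mathbb E}[\mathbf 1_E(\hat\mu_i-f^*)]\big|\le t\hat p/2+c\Lambda/t.$$
Hence $p\lesssim\Lambda/t^2$, and
$$\|\hat\mu_i-f^*\|_2^2\le m^{-2}+\sum_t4t^2\,\mathbb P(|\hat\mu_i-f^*|>t)\lesssim\Lambda\log m.$$
Finally, $\|f^*-\mu_i\|_2^2\le\zeta\le\Lambda$. ∎

**Proof of Theorem 4.5(a).** Write $\Lambda_n=\Lambda(n,1/n)$. If $m<2T$, then $\Lambda_n/\kappa\gtrsim1$ and the claim is trivial.

Otherwise, apply Theorems 4.3 and 4.4 with $\delta=n^{-2}$. Note that $\Lambda(m,n^{-2})\lesssim\Lambda_n/\kappa$ and $TC/\sqrt n\lesssim\sqrt{\Lambda_n}$. Outside an event of probability $2n^{-2}$, the conditional root mean squared error is therefore at most
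$$|\mathbb E\xi-\theta|+\frac{\operatorname{sd}(\xi)}{\sqrt{n-2m}}\le\frac{1+\kappa}{\sqrt{1-\kappa/2}}\sqrt{\frac C{4n}}+\frac{c\Lambda_n\log n}{\kappa^2}.$$
The first factor is at most $1+2\kappa$. Because the estimate is clipped, the exceptional event adds at most $\sqrt2/n\lesssim\Lambda_n$. ∎

### A.3 Theorem (CATEs)

**Proof of Theorem 4.5(b).** Write $\mu=\mu^{\bar a,\bar b}$, $\ell=\log(|\mathcal G|/\delta)$ and $\Lambda=\Lambda(n,\delta/|\mathcal G|)$. As before, we may assume $m\ge2T$.

Apply Theorems 4.3 and 4.4 with a union bound over both regimes and all sets. Each $\xi_{g,g'}$ then has the following properties:

- Its mean is within $c\Lambda\log n$ of $\mathbb E[\operatorname{sign}(g-g')\mu]$.
- Its standard deviation is at most $c\sqrt C+cTC\sqrt{\Lambda\log n}$.
- Its absolute value is at most $cTC$.

We have $T^2C^2\ell/n\le\Lambda$. Bernstein's inequality and a union bound over $(g_0,g,g')$ show that each average in $\hat{\mathcal L}(g_0)$ is within
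$$\varepsilon=c\sqrt{C\ell/n}+c\Lambda\log n$$
of $\mathbb E[\operatorname{sign}(g-g')(\mu-g_0)]$. All these events hold together with probability at least $1-\delta$.

Let $g^*$ minimize $\|g-\mu\|_1$ over $\mathcal G$. Then $\hat{\mathcal L}(\hat g)\le\hat{\mathcal L}(g^*)\le\|g^*-\mu\|_1+\varepsilon$. Therefore
$$\|\hat g-g^*\|_1\le\mathbb E[\operatorname{sign}(\hat g-g^*)(\hat g-\mu)]+\|g^*-\mu\|_1\le2\|g^*-\mu\|_1+2\varepsilon.$$
The triangle inequality completes the proof. ∎

### A.4 Lower bounds

**Proof of Theorem 4.6.** We embed two classical static problems. Let $X_j=X_1$ for all $j$. Let the treatments be binary and independent of each other and of $X_1$. They are fair coins for $j<T$, and $\mathbb P(A_T=1)=1/C$. Let $Y$ be Bernoulli with mean $A_T\vartheta(X_1)$. Assumptions 1 and 2 hold for "always treat" and "never treat", and the CATE is $\vartheta$.

(a) Let $X_1$ be constant. All response functions equal $0$, $\vartheta$ or $a\vartheta$. So the grid $\{0,1/n,\dots,(n-1)/n\}$ gives Assumption 3.

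Put $\rho=\sqrt{n/C}$ and draw $\vartheta$ from $\mathrm{Beta}(\rho/2,\rho/2)$. If $k$ patients have $A_T=1$, the Bayes risk under squared loss is $\rho/(4(\rho+1)(\rho+k))$. The mean of $k$ is $\rho^2$. By Jensen's inequality, the overall Bayes risk is at least $1/(4(1+\rho)^2)$.

(b) Let $X_1$ be uniform on $d$ points. Put $\alpha=\frac18\min\{1,\sqrt{Cd/n}\}$, and let $\vartheta$ range over $\mathcal G=\{\frac12\pm\alpha\}^d$. At each step there are at most $3^d$ possible response functions.

Changing one coordinate of $\vartheta$ gives sample laws with Kullback–Leibler divergence at most $64n\alpha^2/(3Cd)\le1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\mathcal G$, every coordinate therefore has mean absolute error at least $\alpha/2$. Average over the coordinates. ∎

### A.5 Modeling only the effects

**Proof of Theorem 5.1(a).** Put $\ell=\log(TN/\delta)$. We may assume $T\sqrt{\ell/n}\le1/4$, since the claim is otherwise trivial. Write $\gamma_\pm$ for the positive and negative parts of a function $\gamma$.

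*Construction.* A decision is now a triple $(u,\phi^+,\phi^-)$ of functions with values in $[0,C]\times[0,1]^2$. The weights are $\omega_0=\mathbf 1_E(X_1)$ and $\omega_j=\omega_{j-1}+u(A_j-\pi_j)$. The tests are the functions $\gamma\in\Gamma_j\cup(-\Gamma_j)$, with
$$L(\gamma)=\omega_{j-1}\big(\phi^+\gamma_+-\phi^-\gamma_--(1-\pi_j)\gamma\big)+\pi_j\big(u(1-\pi_j)\gamma+C\phi^-\gamma_-\big).$$
Let $b_\pm$ be the mass-weighted averages of $\gamma_\pm$, and let $b=b_+-b_-$. With the convention $0/0=0$, choose
$$(u,\phi^+,\phi^-)=\begin{cases}\big(0,\ (1-\pi_j)b/b_+,\ 0\big)&\text{if }b\ge0,\\\big(C,\ 0,\ (1-\pi_j)|b|/b_-\big)&\text{if }b<0.\end{cases}$$
In both cases, the mass-weighted average of $L$ is identically zero. Update the masses and average the decisions as in Algorithm 1, with $m_0=\lfloor n/(2T)\rfloor$ and $\eta=C^{-1}\sqrt{\ell/n}$.

*Balance.* The map $\gamma(X_j)\mapsto L(\gamma)$ vanishes at zero. Its Lipschitz constant is at most $|\omega_{j-1}|+C\le2TC$, so $\eta|L|\le1/2$. The weights form a martingale with increments bounded by $C$, so $\mathbb E(|\omega_{j-1}|+C)^2\lesssim TC^2$.

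Let $L_j$ denote $L$ at the averaged decision. Since $L$ is affine in the decision, Lemma A.1 gives, with probability at least $1-\delta/2$,
$$\mathbb EL_j(\gamma)\lesssim TC\big(\sqrt{\ell/n}+\zeta\big)\tag{10}$$
for all $j$ and all $\gamma$ within $\zeta$ of a test.

*Comparison.* Fix $s=\pm1$ and independent uniform variables $U_j$. Define $\sigma$ backward in time, and write
$$v_j=s\mu_j^\sigma(\cdot,1),\qquad\gamma_j=v_j-s\mu_j^\sigma(\cdot,0).$$
Set $\sigma_j=0$ where $\gamma_j>0$ and $U_j<\phi_j^+$, and where $\gamma_j<0$ and $U_j<\phi_j^-$. Set $\sigma_j=1$ elsewhere. The average of $s\mu_j^\sigma(\cdot,\sigma_j(\cdot))$ over $U_j$ is $v_j+z_j$, where
$$z_j=\phi_j^-(\gamma_j)_--\phi_j^+(\gamma_j)_+.$$

From here on, $\mathbb E$ also averages over $U$. Put $M_j=\mathbb E[\omega_j(v_j-(1-A_j)\gamma_j)]$ and $M_0=\mathbb E[\omega_0(v_1+z_1)]$. As in Lemma A.3, we have $M_T=s\mathbb E[\omega_TY]$ and $M_{j-1}=\mathbb E[\omega_{j-1}(v_j+z_j)]$. Integrating out $A_j$ gives
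$$M_j-M_{j-1}=\mathbb E\big[-\omega_{j-1}\big(z_j+(1-\pi_j)\gamma_j\big)+u_j\pi_j(1-\pi_j)\gamma_j\big].$$
The unmodeled function $v_j$ has cancelled. Unrolling as in (6), dropping the nonpositive terms and using Assumption 2 with $i=1$,
$$M_0\le s\theta+C\sum_j\mathbb E[\pi_j\phi_j^-(\gamma_j)_-].$$
Adding these relations gives $s(\mathbb E[\omega_TY]-\theta)\le\sum_j\mathbb EL_j(\gamma_j)$.

By Assumption 3′, (10) applies to each $\gamma_j$, which bounds the bias. Since $|\omega_TY|\le2TC$, Hoeffding's inequality bounds the sampling error by $cTC\sqrt{\ell/n}$ with probability at least $1-\delta/2$. ∎

**Proof of Theorem 5.1(b).** We hide one bit in a large state space, a device also used by Foster et al. (2022) and Jia et al. (2024).

*Construction.* For $j=1,\dots,T$, let $O_{j+1}=A_j$ with probability $1/j$, and let $O_{j+1}=O_j$ otherwise. Then $O_{T+1}$ is the treatment at a uniformly random step. Let $Y$ be Bernoulli with mean $\frac12+\alpha(O_{T+1}-\frac12)$. The mean outcome under "always treat" is $(1+\alpha)/2$.

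Let $X_1$ be constant. For $j\ge2$, let $X_j=(V_j,\,O_j\oplus k_j(V_j))$. Here $V_j$ is a fresh uniform draw from $\{1,\dots,M\}$, the key $k_j$ is a fixed binary function, and $\oplus$ is addition modulo two.

For every choice of keys, the state determines $O_j$, so Assumption 1 holds. The bit $O_j$ is uniform in the data, so Assumption 2 holds with $C=4$. Each $\mu_j^\sigma(x,a)$ is an affine function of $a/j+(1-1/j)O_j$ whose coefficients do not depend on $x$. Hence all effects are constant in the state.

*Indistinguishability.* Compare $\alpha=0$ with $\alpha=\alpha_1:=\frac12\min\{1,\sqrt{T/n}\}$, and draw the keys uniformly at random. Take $M\ge10Tn^2$. With probability at least $0.9$, no two patients share a value of $V_j$ at any step. Given such values, the masked bits are uniform and independent of all treatments and outcomes.

Given the treatments, $Y$ has mean $\frac12+\alpha(T^{-1}\sum_jA_j-\frac12)$. The Kullback–Leibler divergence between the two laws of treatments and outcomes is thus at most $n\alpha_1^2/T\le1/4$. So the two mixtures have total variation distance at most $\sqrt{1/8}+0.1<1/2$.

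Their targets differ by $\alpha_1/2$. Every estimator therefore has mean absolute error at least $\alpha_1/8$ for some choice of $\alpha$ and keys. ∎
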